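# Nested trust regions beat the $\epsilon^{-3}$ rate for second-order stationarity in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations are needed to find an approximate second-order stationary point of a non-convex function on $\mathbb R^d$. When both tolerances equal $\epsilon$, the ellipsoidal trust region method of Kohler, Adolphs and Lucchi takes $\mathcal O(\epsilon^{-3})$ iterations. Cubic regularization has the same rate, which is optimal if the dimension may grow with $1/\epsilon$. We show that this rate is not optimal in any fixed dimension. A randomized method with nested, flat trust regions needs only $\mathrm{poly}(d)\,\epsilon^{-3+a_d}$ expected function evaluations, where $a_d=2/(5\cdot2^d-1)$. We also prove that no randomized algorithm saves more than $4e^{-d/4200}$ in the exponent, even with exact derivatives of all orders. The optimal exponent is therefore $3-e^{-\Theta(d)}$.

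## 1 Introduction

We study the unconstrained problem
$$\min_{w\in\mathbb R^d}\mathcal L(w),$$
where $\mathcal L$ may be non-convex, has an $L_H$-Lipschitz Hessian, and satisfies $\mathcal L(w_0)-\inf\mathcal L\le D$ at the starting point. The goal is an *$(\epsilon_g,\epsilon_H)$-stationary point*, that is, a point $\bar w$ with
$$\|\nabla\mathcal L(\bar w)\|\le\epsilon_g,\qquad\lambda_{\min}(\nabla^2\mathcal L(\bar w))\ge-\epsilon_H.$$

Kohler, Adolphs and Lucchi [10] analyze a trust region (TR) method whose constraint is an ellipsoid built from past gradients. Each iteration uses one new exact function value together with approximate derivatives. Assuming also a Lipschitz gradient, their Theorem 1 bounds the number of iterations by $\mathcal O(\mathcal T)$, where
$$\mathcal T:=\max\{\epsilon_g^{-2}\epsilon_H^{-1},\ \epsilon_H^{-3}\}.$$

The best known rate is $\mathcal O(\epsilon_g^{-3/2}+\epsilon_H^{-3})$ [8, 12]. The two bounds share the curvature term, because a step along negative curvature is only guaranteed to lower the objective by about $\epsilon_H^3$. Arjevani et al. [3] give a matching lower bound, but the dimension of their construction grows as the tolerances shrink.

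For first-order stationarity under a Lipschitz gradient, such growth is unnecessary: gradient descent is already optimal up to logarithms in dimension six [17]. Curvature behaves differently, for the following reason.

*Either a random point of a large trust region has a fair chance of lowering the objective substantially, or descent on a randomly tilted objective is led to points where the Hessian has a very large eigenvalue. At such points the trust region can be flattened, which leaves a problem of lower dimension.*

We obtain three results from this observation.

- We prove a quantitative form of the dichotomy (Lemma 2).
- We turn it into an algorithm that needs only function values and no Lipschitz gradient (Theorem 1). For fixed $d$, its expected cost is $\mathcal O(\mathcal T^{1-a_d/3})$ for all tolerances in $(0,1]$. It also improves polynomially on $\epsilon_g^{-3/2}+\epsilon_H^{-3}$ whenever $\epsilon_H\le\epsilon_g^{1/2+c}$ for a constant $c>0$.
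- We prove that the saving in the exponent must decay exponentially with $d$ (Theorem 2).

The improvement is asymptotic in the tolerances. Unlike the bound in [10], ours has a prefactor polynomial in $d$, and our algorithm takes $L_H$ and $D$ as inputs.

## 2 Related work

**Regularized Newton methods.** The analysis in [10] extends that of Yao et al. [16] from balls to uniformly equivalent ellipsoids. A different radius rule gives $\mathcal O(\epsilon_g^{-2}+\epsilon_H^{-3})$ [7]. Cubic regularization [12] and the TR method of [8] reach $\mathcal O(\epsilon_g^{-3/2}+\epsilon_H^{-3})$. In unrestricted dimension, the corresponding lower bounds are due to Carmon et al. [5] for the first term and Arjevani et al. [3] for the second.

**Fixed dimension.** Vavasis [14], Bubeck and Mikulincer [4], and Hollender and Zampetakis [9] use low dimension to find first-order points faster. Recent work gives sharp first-order exponents on a box [17, 18, 19]. On $\mathbb R^d$, the randomized first-order exponent equals that of gradient descent exactly when $d\ge6$ [17]. Finding second-order points is PLS-complete [11], but this does not determine the query exponent. We know of no earlier method whose curvature exponent on $\mathbb R^d$ is below three for every $d$.

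**Origins of the techniques.** Sampling before descending goes back to Aldous [1]. Our volume estimate is a discrete relative of Sard's lemma and of the sliding-paraboloid form of the Alexandrov–Bakelman–Pucci estimate [13]. Random tilts appear in stochastic convex optimization in [2]. Removing strongly convex directions is the idea of Lyapunov–Schmidt reduction. Our lower bound uses sequentially revealed chains as in [3, 5] and periodicity as in [9]. Hierarchies with random hidden centers and separate coordinates at each level appear in Wu et al. [15], who treat first-order stationarity in logarithmic dimension.

## 3 A volumetric view on slow saddle escape

### 3.1 Units and local steps

Set
$$\theta:=\min\Big\{\frac{\epsilon_H}{18d},\frac{\sqrt{L_H\epsilon_g}}6\Big\},\qquad f(x):=\frac{L_H^2}{\theta^3}\,\mathcal L\Big(w_0+\frac{\theta x}{L_H}\Big).\tag{1}$$
We call a function *admissible* if its Hessian is $1$-Lipschitz. The function $f$ is admissible and its initial gap is at most $N:=DL_H^2/\theta^3$. It suffices to find $x$ with
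$$\|\nabla f(x)\|\le G:=L_H\epsilon_g/\theta^2,\qquad\nabla^2f(x)\succeq-18d\,I.\tag{2}$$
Note that $G\ge36$.

A *probe* at $x$ returns $f(x)$, a vector $g$ and a symmetric matrix $B$ such that
$$\|g-\nabla f(x)\|\le1,\qquad\|B-\nabla^2f(x)\|\le1.$$
It costs one exact second-order query, or $\mathcal O(d^2)$ function values (Appendix A). The other functions used by the algorithm arise from $f$ by adding known quadratics and restricting to affine subspaces. They are admissible, and one probe of $f$ gives a probe of any of them.

Given a probe, a *cubic step* is a global minimizer $s$ of $g^\top s+\frac12s^\top Bs+\|s\|^3$. It is also a TR step for the radius $\|s\|$. The following estimate is standard.

> **Lemma 1 (Local progress).** Let $s$ be a cubic step for an admissible $F$ at $x$, and let $\bar r=\max\{\|s\|,3\}$. Then
> $$\|\nabla F(x+s)\|\le4\bar r^2,\qquad\nabla^2F(x+s)\succeq-5\bar rI.$$
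> If $\|s\|\ge3$, then $F(x+s)\le F(x)-\|s\|^3$.

Cubic steps thus guarantee a constant decrease per probe until (2) holds. We aim for a decrease proportional to a large parameter $S$.

### 3.2 Random tilts expose large curvature

For $S\ge160^2$, define radii and curvature thresholds by
$$\Delta_0=S^2,\qquad\Delta_{j+1}=\sqrt S\,\Delta_j^2,\qquad\Lambda_j=10\Delta_j^2.$$
With $a_j=2/(5\cdot2^j-1)$, induction gives
$$\Delta_j=S^{1/a_j},\qquad\Delta_j^2=S^4\prod_{i=0}^{j-1}(S\Delta_i^2),\qquad\Delta_j\ge160\Delta_i^2\quad(i<j).\tag{3}$$

Let $h:\mathbb R^j\to\mathbb R$ be admissible, with $j\ge1$. Write $\Delta=\Delta_j$, and let $\mathbb B(r)$ be the closed ball of radius $r$ about the origin. For a *tilt* $p\in\mathbb B(\Delta/\sqrt S)$, put
$$F_p(x):=h(x)-h(0)+\tfrac12\|x\|^2-p^\top x.$$

**Definition 1 (Bad tilts).** A tilt $p$ is *bad* if it has a *witness*, meaning a point $x\in\mathbb B(\Delta)$ with
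$$h(x)\le h(0)-\frac{2\Delta^2}S,\qquad\|\nabla F_p(x)\|\le S,\qquad|\lambda_{i+1}(\nabla^2F_p(x))|\le2\Lambda_i\quad(0\le i<j).$$
Eigenvalues are listed in increasing order.

> **Lemma 2 (Volume or curvature).** Let $\mu$ be the fraction of $\mathbb B(2\Delta)$ on which $h\le h(0)-\Delta^2/S$. A uniformly random tilt is bad with probability at most $\mu\Delta^2/S^4$.

If $\mu$ is large, sampling makes progress. If it is small, then for most tilts every nearly critical point of low value has an eigenvalue above its threshold.

## 4 Nested trust region methods

**Why flat ellipsoids?** At a point with small gradient, directions of very large positive curvature are already nearly optimized. We give them zero width and use a ball in the remaining eigenspace as the trust region. Its radius is about the square root of the discarded curvature, which keeps the coupling between the two subspaces under control.

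### 4.1 Stationarity in a flat trust region

**Definition 2.** A point $u$ is *$j$-stationary* for $h:\mathbb R^j\to\mathbb R$ if
$$\|u\|\le2\Delta_j,\qquad\|\nabla h(u)\|\le3\Delta_j,\qquad\nabla^2h(u)\succeq-(16+2j)I.$$
The single point of $\mathbb R^0$ is $0$-stationary.

> **Lemma 3 (Lifting).** Let $F$ be admissible with $\|\nabla F(x)\|\le S$. Suppose the matrix $B$ of a probe at $x$ satisfies $\lambda_{i+1}(B)\ge\Lambda_i$. Let the columns of $V$ be orthonormal eigenvectors for its $i$ smallest eigenvalues. If $u$ is $i$-stationary for $F(x+V\,\cdot)$, then
> $$\|\nabla F(x+Vu)\|\le3\Delta_i^2,\qquad\nabla^2F(x+Vu)\succeq-(17+2i)I.$$

### 4.2 A recursive framework

**Assumption 1.** The Hessian of $\mathcal L$ is $L_H$-Lipschitz, $\mathcal L(w_0)-\inf\mathcal L\le D$, and exact values of $\mathcal L$ are available.

These conditions are among those used for Theorem 1 of [10]. We do not need its gradient and Hessian estimates.

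---

**Algorithm 1: $\mathrm{Escape}_j(h)$**, for an admissible $h:\mathbb R^j\to\mathbb R$, with $\Delta=\Delta_j$

1. If $j=0$, return $(\textsf{stop},0)$.
2. Draw $n=\lceil\Delta^2/S^2\rceil$ independent uniform points of $\mathbb B(2\Delta)$. If one of them, $x$, has $h(x)\le h(0)-\Delta^2/S$, return $(\textsf{move},x)$.
3. Draw a uniform tilt $p$. Set $F=F_p$ and $x=0$.
4. While $h(x)>h(0)-\Delta^2/4$:
   - **(a)** Compute a cubic step $s$ for $F$ at $x$ and set $x\leftarrow x+s$. If $\|s\|\le3$, return $(\textsf{stop},x)$.
   - **(b)** Probe $F$ at $x$ to obtain $B$. Skip (c) unless $\|s\|^3<S$, $h(x)>h(0)-\Delta^2/4$, and $\lambda_{i+1}(B)\ge\Lambda_i$ for some $0\le i<j$.
   - **(c)** Take the smallest such $i$, with $V$ as in Lemma 3. Compute $(\textit{flag},u)=\mathrm{Escape}_i(F(x+V\,\cdot))$ and set $x\leftarrow x+Vu$. If *flag* is $\textsf{stop}$, return $(\textsf{stop},x)$.
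5. Return $(\textsf{move},x)$.

---

The *nested TR method* starts at $x=0$ and sets
$$\chi:=\max\Big\{1,\ \min\Big\{\frac{L_H\epsilon_g}{\epsilon_H^2},\frac{L_H\sqrt D}{\epsilon_H^{3/2}}\Big\}\Big\},\qquad S:=\chi^{a_d}.$$

- If $S\ge\max\{160^2,d\}$, it repeatedly computes $(\textit{flag},u)=\mathrm{Escape}_d(f(x+\cdot))$ and sets $x\leftarrow x+u$, until *flag* is $\textsf{stop}$.
- Otherwise, it takes cubic steps on $f$ until it has taken one of length at most $3$.

The output is $w_0+\theta x/L_H$.

> **Theorem 1 (Convergence rate of the nested TR method).** Under Assumption 1, every run terminates at an $(\epsilon_g,\epsilon_H)$-stationary point. For an absolute constant $C$, the expected number of probes is at most
> $$C\left(1+\frac{D\sqrt{L_H}}{\epsilon_g^{3/2}}+d^4\,\frac{DL_H^2}{\epsilon_H^3}\,\chi^{-a_d}\right),\qquad a_d=\frac2{5\cdot2^d-1}.$$

For fixed $d,D,L_H$ and tolerances in $(0,1]$, the expected number of function evaluations is therefore
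$$\mathcal O\big(\epsilon_g^{-3/2}+\epsilon_g^{-a_d}\epsilon_H^{-3+2a_d}+\epsilon_H^{-3+3a_d/2}\big).$$
The three terms are at most $\mathcal T^{3/4}$, $\mathcal T^{1-a_d/3}$ and $\mathcal T^{1-a_d/2}$, respectively. For equal tolerances the bound is $\mathcal O(\epsilon^{-3+a_d})$.

When few directions have low curvature, their number replaces the dimension.

**Corollary 1 (Few flat directions).** Let Assumption 1 hold and let $1\le k<d$. Suppose that $\lambda_{k+1}(\nabla^2\mathcal L(w))\ge\kappa>0$ whenever $\|\nabla\mathcal L(w)\|\le\epsilon$. As $\epsilon\to0$, an $(\epsilon,\epsilon)$-stationary point can be found with $\mathcal O(\epsilon^{-3+a_k/2})$ expected exact second-order queries. The constant depends only on $k,\kappa,D,L_H$.

## 5 Limits of the improvement

We now show that the exponential decay of $a_d$ is unavoidable. In this section a query returns all derivatives at the queried point.

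> **Theorem 2 (Lower bound).** For every integer $J\ge1$ there is $c_J>0$ such that the following holds for $d\ge47(2J+1)$ and all sufficiently small $\epsilon$. Consider any randomized algorithm that makes at most
> $$c_J\,\epsilon^{-3+3(44/45)^J}$$
> queries. There is a smooth $\mathcal L:\mathbb R^d\to[-\frac12,\frac12]$, with first three derivatives bounded by $1$, on which its output $\bar w$ satisfies $\lambda_{\min}(\nabla^2\mathcal L(\bar w))<-\epsilon$ with probability at least $1/2$.

These functions also have the bounded and Lipschitz gradients assumed in [10].

Let $\mathcal Q_d(\epsilon)$ be the least query budget that suffices to find an $(\epsilon,\epsilon)$-stationary point with probability $2/3$ for every objective with $D=L_H=1$. Define
$$\gamma_d:=\limsup_{\epsilon\to0}\frac{\log(1+\mathcal Q_d(\epsilon))}{\log(1/\epsilon)}.$$

**Corollary 2 (Optimal exponent).** For every $d\ge1$,
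$$\tfrac25\,2^{-d}\ \le\ 3-\gamma_d\ \le\ 4e^{-d/4200}.$$

## 6 Conclusion

Trust regions shaped by the Hessian, combined with sampling and random tilts, improve the worst-case exponent for second-order stationarity in every dimension. The optimal exponent approaches three exponentially fast and never reaches it.

The result is theoretical, as the recursion only becomes active at very small tolerances. We have not optimized the constants, particularly for small $d$, and the two exponential rates in Corollary 2 are far apart. We leave open the exact rate, and whether deterministic methods can achieve a saving in every dimension.

## References

[1] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* 11, 1983.

[2] F. Areces, J. C. Duchi, M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. *COLT*, 2020.

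[4] S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

[5] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[6] C. Cartis, N. I. M. Gould, Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I. *Math. Program.* 127, 2011.

[7] F. E. Curtis, Z. Lubberts, D. P. Robinson. Concise complexity analyses for trust region methods. *Optim. Lett.* 12, 2018.

[8] F. E. Curtis, D. P. Robinson, M. Samadi. A trust region algorithm with a worst-case iteration complexity of $\mathcal O(\epsilon^{-3/2})$ for nonconvex optimization. *Math. Program.* 162, 2017.

[9] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Math. Program.* 213, 2025.

[10] J. Kohler, L. Adolphs, A. Lucchi. Adaptive norms for deep learning with regularized Newton methods. arXiv:1905.09201.

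[11] A. Kontogiannis, V. Pollatos, S. Kanellopoulos, P. Mertikopoulos, A. Pagourtzis, I. Panageas. The computational complexity of finding second-order stationary points. *ICML*, 2024.

[12] Y. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.

[13] O. Savin. Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* 32, 2007.

[14] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3, 1993.

[15] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.

[16] Z. Yao, P. Xu, F. Roosta-Khorasani, M. W. Mahoney. Inexact non-convex Newton-type methods. arXiv:1802.06925.

[17] Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

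[18] Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.44190.

[19] Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.

# Appendix: Proofs

## A Notation and probes

Norms are Euclidean norms and the operator norms they induce. For an admissible function, the quadratic Taylor model at displacement $s$ has value error at most $\|s\|^3/6$ and gradient error at most $\|s\|^2/2$. Ties are broken by a fixed measurable rule, and every call uses fresh randomness.

To build a probe from function values, take $t=1/(2d)$ and set
$$g_i=\frac{f(x+te_i)-f(x-te_i)}{2t},\qquad B_{ik}=\frac{f(x+te_i+te_k)-f(x+te_i)-f(x+te_k)+f(x)}{t^2}.$$
Each $g_i$ has error at most $t^2/6$. Each $B_{ik}$ is an average of $\partial_i\partial_kf$ over points within distance $2t$ of $x$, so its error is at most $2t$. The errors in norm are thus at most $\sqrt d\,t^2/6\le1$ and $2td=1$.

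## B Local steps and random tilts

**Proof of Lemma 1.** Write $r=\|s\|$. A global minimizer of the cubic model satisfies $(B+3rI)s=-g$ and $B+3rI\succeq0$ [6, Theorem 3.1]. Hence
$$\|\nabla F(x+s)\|\le3r^2+1+r+\tfrac12r^2\le4\bar r^2,\qquad\nabla^2F(x+s)\succeq-(4r+1)I\succeq-5\bar rI.$$
Moreover, $g^\top s+\frac12s^\top Bs=-\frac12s^\top Bs-3r^3\le-\frac32r^3$. For $r\ge3$ this gives
$$F(x+s)-F(x)\le-\tfrac32r^3+r+\tfrac12r^2+\tfrac16r^3\le-r^3.\qquad\square$$

**Proof of Lemma 2.** By (3), a witness $x$ for any tilt satisfies
$$\|\nabla h(x)\|\le S+\Delta+\Delta/160\le2\Delta,\qquad\|\nabla^2h(x)\|\le20\Delta_{j-1}^2+1\le\Delta.$$
On the ball of radius $1/2$ about $x$ we therefore have $h\le h(x)+2\Delta\le h(0)-\Delta^2/S$, where we used $\Delta\ge2S$. This ball lies in $\mathbb B(2\Delta)$.

Among all witnesses for all tilts, choose a maximal set $X$ with pairwise distances at least $1$. The open balls of radius $1/2$ about its points are disjoint. Comparing volumes gives
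$$|X|\le\mu(4\Delta)^j.$$

Let $p$ be bad with witness $x'$, and choose $x\in X$ with $\|x'-x\|\le1$. Expanding the gradient at $x$ gives
$$p=\nabla h(x)+x+(\nabla^2h(x)+I)(x'-x)+e,\qquad\|e\|\le S+\tfrac12\le2\Lambda_0.$$
The matrix $\nabla^2h(x)+I$ does not depend on the tilt. In its eigenbasis, each of the last two terms lies in the ellipsoid with semi-axes $2\Lambda_0,\dots,2\Lambda_{j-1}$. Hence the bad tilts are covered by $|X|$ ellipsoids with semi-axes $4\Lambda_i=40\Delta_i^2$. Dividing by the volume of $\mathbb B(\Delta/\sqrt S)$ and using (3), we obtain
$$\mathbb P(p\text{ is bad})\le\mu\prod_{i<j}\big(160\sqrt S\,\Delta_i^2\big)\le\mu\prod_{i<j}(S\Delta_i^2)=\frac{\mu\Delta^2}{S^4}.\qquad\square$$

## C Convergence of nested TR methods

### C.1 Proof sketch

We first show that a $\textsf{stop}$ at any depth lifts to a stationary point of the original problem. We then assign each call a credit, which it repays by decreasing its objective whenever it returns $\textsf{move}$. Lemma 2 implies that the expected cost of a call is $\mathcal O(j/S)$ times its expected credit. Summing credits proves the theorem.

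### C.2 Proof

**Proof of Lemma 3.** Let $U$ contain the remaining orthonormal eigenvectors, so that $U^\top BV=0$. Put $y=x+Vu$. Then
$$\|V^\top\nabla F(y)\|\le3\Delta_i,\qquad\|U^\top\nabla F(y)\|\le S+\|u\|+\tfrac12\|u\|^2.$$
The sum of these bounds is at most $2\Delta_i^2+6\Delta_i\le3\Delta_i^2$.

Next, $\|\nabla^2F(y)-B\|\le1+\|u\|\le3\Delta_i$. For $v=Va+Ub$ it follows that
$$v^\top\nabla^2F(y)v\ge-(16+2i)\|a\|^2-6\Delta_i\|a\|\|b\|+(10\Delta_i^2-3\Delta_i)\|b\|^2.$$
Since $6\Delta_i\|a\|\|b\|\le\|a\|^2+9\Delta_i^2\|b\|^2$, this is at least $-(17+2i)\|v\|^2$. $\square$

Define the *credit* of a call $\mathrm{Escape}_j(h)$ as $\Gamma=\Delta^2/S$ if it returns in line 2, and as $\Gamma=\Delta^2/4$ otherwise. A call that returns $(\textsf{move},x)$ satisfies $h(x)\le h(0)-\Gamma$. Together with Lemma 1, this shows that $F$ decreases from $F(0)=0$ throughout line 4, except possibly in a final update that produces $\textsf{stop}$.

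Call $x$ *inner* if $F(x)\le0$ and $h(x)>h(0)-\Delta^2/4$. Every pass through the loop and every recursive call starts at an inner point. Completing the square gives, for all $x$,
$$F(x)\ge h(x)-h(0)-\frac{\Delta^2}{2S}.\tag{4}$$
An inner point satisfies $\frac12\|x\|^2<\frac14\Delta^2+\frac1{160}\Delta\|x\|$. Together with (4), this gives
$$\|x\|\le\Delta,\qquad F(x)\ge-\Big(1+\frac2S\Big)\frac{\Delta^2}4\ge-\frac{\Delta^2}2\qquad\text{for inner }x.\tag{5}$$

**Lemma 4 (Correctness).** If $\mathrm{Escape}_j(h)$ returns $(\textsf{stop},x)$, then $x$ is $j$-stationary for $h$.

*Proof.* We use induction on $j$, the case $j=0$ being trivial.

After a return in 4(a), Lemma 1 and (5) give $\|x\|\le\Delta+3$, $\|\nabla F(x)\|\le36$ and $\nabla^2F(x)\succeq-15I$.

For a return in 4(c), Lemma 1 shows that the recursive call began at a point with $\|\nabla F\|\le4S^{2/3}\le S$. The induction hypothesis, Lemma 3 and (5) give $\|x\|\le\Delta+2\Delta_i$, $\|\nabla F(x)\|\le3\Delta_i^2$ and $\nabla^2F(x)\succeq-(17+2i)I$.

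In both cases $\|x\|\le2\Delta$, $\|\nabla F(x)\|\le\Delta/2$ and $\nabla^2F(x)\succeq-(15+2j)I$. The claim follows from $\nabla h(x)=\nabla F(x)-x+p$ and $\nabla^2h=\nabla^2F-I$. $\square$

**Lemma 5 (Cost per credit).** Let $j\le S$. Every call $\mathrm{Escape}_j(h)$ terminates. Its number $T$ of probes, including those in recursive calls, satisfies
$$\mathbb E[T]\le1100\,j\,\mathbb E[\Gamma]/S.$$

*Proof.* Put $C_0=0$ and $C_j=53+(1+3/S)C_{j-1}$, so that $C_j\le53e^3j\le1100j$. We prove termination and $\mathbb E[T]\le C_j\mathbb E[\Gamma]/S$ by induction. The case $j=0$ uses no probes.

*Sampling.* Line 2 costs at most $n+1\le2\Delta^2/S^2\le2\Gamma/S$ probes.

*Passes for an arbitrary tilt.* Outside recursive calls, each pass costs at most three probes, including the loop tests. Every pass but the last lowers $F$ by at least $1$ and ends at an inner point. By (5) there are at most $\Delta^2$ passes. This proves termination.

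*Passes for a tilt that is not bad.* We split the passes other than the last into two kinds.

A pass with $\|s\|^3\ge S$, or with a recursive call, lowers $F$ by at least $S$, because every credit is at least $\Delta_0^2/S\ge S$. By (5) there are at most $\Delta^2/(2S)$ such passes.

Any other pass ends at an inner point $x$ where $\lambda_{i+1}(B)<\Lambda_i$ for all $i<j$. Lemma 1 and Weyl's inequality give
$$\|\nabla F(x)\|\le S,\qquad-5S^{1/3}\le\lambda_{i+1}(\nabla^2F(x))\le\Lambda_i+1.$$
Since $x$ is not a witness, we must have $h(x)>h(0)-2\Delta^2/S$. Then (4) gives $F(x)\ge-3\Delta^2/S$, so there are at most $3\Delta^2/S$ passes of this kind.

Including the last pass, the total is at most $4\Delta^2/S=16\Gamma/S$.

*Passes for a bad tilt.* By Lemma 2, the probability of reaching line 3 and drawing a bad tilt is at most
$$(1-\mu)^n\mu\,\frac{\Delta^2}{S^4}\le\frac{\Delta^2}{nS^4}\le\frac1{S^2}.$$
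This event contributes at most $\Delta^2/S^2\le\mathbb E[\Gamma]/S$ expected passes. The expected cost outside recursive calls is therefore at most $(2+3\cdot17)\mathbb E[\Gamma]/S=53\,\mathbb E[\Gamma]/S$.

*Recursive calls.* If there are any, then $\Gamma=\Delta^2/4$. All direct recursive calls but the last return $\textsf{move}$, and the last starts at an inner point. By (5), the credits of the earlier ones sum to at most $(1+2/S)\Gamma$. The last has credit at most $\Delta_{j-1}^2/4\le\Gamma/S$.

Apply the induction hypothesis to each recursive call, conditionally on the history at its start, and sum. The expected total cost of these calls is at most $C_{j-1}(1+3/S)\mathbb E[\Gamma]/S$, which completes the induction. $\square$

**Proof of Theorem 1.** Suppose first that $S<\max\{160^2,d\}$. By Lemma 1, the method reaches (2) within $N+1$ probes. We have
$$N\le216\,D\sqrt{L_H}\,\epsilon_g^{-3/2}+(18d)^3DL_H^2\epsilon_H^{-3}.$$
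In this case $1\le160^2d\,\chi^{-a_d}$, so the claimed bound holds.

Otherwise $\chi>1$, so $L_H\epsilon_g>\epsilon_H^2$ and $\theta=\epsilon_H/(18d)$. By (3), $\Delta_d=\chi$. The definition of $\chi$ then gives $3\Delta_d\le G$ and $\Delta_d^2\le N$.

Every top-level $\textsf{move}$ lowers $f$ by at least its credit, which is at least $\Delta_d^2/S$. Hence the method terminates, and the top-level credits sum to at most $N+\Delta_d^2/4\le2N$. The final point satisfies (2) by Lemma 4, since $16+2d\le18d$. Applying Lemma 5 conditionally to each call bounds the expected number of probes by
$$\frac{2200\,dN}S=2200\cdot18^3\,d^4\,\frac{DL_H^2}{\epsilon_H^3}\,\chi^{-a_d}.\qquad\square$$

**Proof of Corollary 1.** Define $f,N,G$ as in Section 3.1, but with $\theta=\epsilon/(19k)$. The targets are now $\|\nabla f\|\le G$ and $\nabla^2f\succeq-19kI$. Choose $S$ so that $\Delta_k^2=\min\{\kappa,L_H\}/\epsilon$. Then $3\Delta_k^2\le G$ and $\Lambda_k\le\kappa/\theta$. For small $\epsilon$ we also have $S\ge\max\{160^2,k\}$ and $\Delta_k^2\le N$.

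In each round, take a cubic step $s$ on $f$ and stop if $\|s\|\le3$. If $3<\|s\|<S^{1/3}$, the new point $x$ has $\|\nabla f(x)\|\le S\le G$, and so $\lambda_{k+1}(\nabla^2f(x))\ge\Lambda_k$. In that case call $\mathrm{Escape}_k(f(x+V\,\cdot))$, move to $x+Vu$, and stop if the call does.

Lemmas 1, 3 and 4 show that the final point meets the targets. Every round but the last lowers $f$ by at least $S$, and the credits sum to at most $2N$. By Lemma 5, the expected cost is $\mathcal O(kN/S)=\mathcal O(\epsilon^{-3+a_k/2})$. $\square$

## D The lower bound

### D.1 Proof sketch

We build periodic functions that have negative curvature except near a hidden key. An instance of level $j$ chains together many instances of level $j-1$, and the key of each one locates a narrow valley containing the next. A soft minimum joins the valleys while preserving negative curvature. Each level adds 94 coordinates and multiplies the loss in the exponent by $44/45$.

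### D.2 Proof

Fix $J$ and put $q=47$. Implicit constants in this section depend only on $J$. For a sufficiently large integer $m_0$, set $M_0=m_0^{22}$, $Q_0=1$, and
$$m_j=\lfloor M_{j-1}^{1/22}\rfloor,\qquad M_j=\sqrt{m_j}\,M_{j-1},\qquad Q_j=m_jQ_{j-1}/4\qquad(1\le j\le J).$$
These sequences satisfy
$$M_j\asymp M_0^{(45/44)^j},\qquad m_{j-1}\le m_j=\mathcal O(m_{j-1}^{45/44}),\qquad Q_j=4^{-j}(M_j/M_0)^2=\mathcal O(m_j^{45}).\tag{6}$$

Write $|o|_{\mathbb T}$ for the distance from $o\in\mathbb R^q$ to $\mathbb Z^q$. Fix a smooth $\psi\ge0$ supported in $[-1,1]$ with integral $1$. Let $\varsigma_m$ be the $1$-periodic function with $\varsigma_m(0)=0$ and
$$\varsigma_m''(u)=-1+\sum_{l\in\mathbb Z}m^2\psi(m^2(u-l)).$$
It exists because the right side has mean zero.

Put $\sigma_m(o)=\sum_{i=1}^q\varsigma_m(o_i)$. Since $\int_0^1|\varsigma_m''|\le2$, both $\sigma_m$ and its gradient are $\mathcal O(1)$. Its second and third derivatives are $\mathcal O(m^2)$ and $\mathcal O(m^4)$. Its Hessian has an eigenvalue $-1$ unless $|o|_{\mathbb T}\le7m^{-2}$.

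**Lemma 6 (Hard instances).** For $0\le j\le J$ there is a random smooth function $H$ of $x=(o,z)\in\mathbb R^q\times\mathbb R^{2qj}$. It is determined by a random *layout* and an independent *key* $c$, uniform in $[0,1)^q$. The layout also determines a closed set $\Omega$, and the following properties hold.

- **(P1)** Uniformly over points and realizations, $|H|+\|\nabla_oH\|=\mathcal O(1)$ and
$$\|\nabla H\|=\mathcal O(m_j^2),\quad\lambda_{\max}(\nabla^2H)\le\mathcal O(m_j^3),\quad\|\nabla^2H\|=\mathcal O(m_j^{12}),\quad\|\nabla^3H\|=\mathcal O(M_j).$$
- **(P2)** We have $\lambda_{\min}(\nabla^2H(x))\le-2^{-j}$ unless both $x\in\Omega$ and $|o-c|_{\mathbb T}\le7m_j^{-2}$.
- **(P3)** Outside $\Omega$, the function $H$ does not depend on $c$.
- **(P4)** For any algorithm, with probability at least $1/2$, no query of index less than $Q_j$ lies in $\Omega$. Queries are indexed from $1$.

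*Proof.* For $j=0$, take $H(o)=\sigma_{m_0}(o-c)$ and $\Omega=\mathbb R^q$.

*Construction.* Let $j\ge1$ and $m=m_j$. Take independent instances $(H_t,c_t,\Omega_t)$ of level $j-1$ for $1\le t\le m$, which we call *children*. Together they form the new layout.

The variables are $(o,y^0,y^1,z)$, with $o,y^0,y^1\in\mathbb R^q$ and $z\in\mathbb R^{2q(j-1)}$. Write $y_t=y^{t\bmod2}$. Let $R\ge1$ be a constant bounding $|\sigma_m|$, $|H_t|$, and the gradient of $H_t$ in its first block. With $K=2R+3$, define
$$\phi_t=-Kt+H_{t+1}(y_{t+1},z)\quad(0\le t<m),\qquad\phi_m=-2Km+m\,\sigma_m(o/\sqrt m-c).$$
At every point,
$$\phi_{t+1}\le\phi_t-3\quad(t<m),\qquad\phi_t\ge-3Km\quad(t\le m).\tag{7}$$

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Set $P_0=\phi_0$. For $t\ge1$, put $\varrho_t=m|y_t-c_t|_{\mathbb T}$ and
$$P_t=\zeta(\varrho_t)\big(\phi_t+4Km\varrho_t^2\big)+\big(1-\zeta(\varrho_t)\big)Km.$$
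These functions are smooth because $2/m<1/2$. With $\tau=m^{-8}$, define
$$\widehat H=-\tau\log\sum_{t=0}^me^{-P_t/\tau},\qquad H(x)=\frac{\widehat H(\sqrt m\,x)}m,\qquad\Omega=\{x:\varrho_m(\sqrt m\,x)\le2\}.$$
Only $P_m$ involves $c$, and it is constant where $\varrho_m>2$. This proves (P3). From now on we work in the coordinates of $\widehat H$. The rescaling does not change Hessian eigenvalues.

*Proof of (P1).* For $l\le3$, the derivatives of order $l$ of $\zeta(\varrho_t)$ and $\zeta(\varrho_t)\varrho_t^2$ are $\mathcal O(m^l)$. The product rule, the induction hypothesis and $m^{22}\le M_{j-1}$ give $|P_t|=\mathcal O(m)$, $\|\nabla_oP_t\|=\mathcal O(\sqrt m)$, and
$$\|\nabla P_t\|=\mathcal O(m^2),\quad\lambda_{\max}(\nabla^2P_t)\le\mathcal O(m^3),\quad\|\nabla^2P_t\|=\mathcal O(m^{12}),\quad\|\nabla^3P_t\|=\mathcal O(M_{j-1}).$$

Let $\pi_t$ be the probability weights proportional to $e^{-P_t/\tau}$. Along any unit direction,
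$$\widehat H'=\mathbb E_\pi P',\qquad\widehat H''=\mathbb E_\pi P''-\tau^{-1}\operatorname{Var}_\pi(P'),\tag{8}$$
$$\widehat H'''=\mathbb E_\pi P'''-3\tau^{-1}\operatorname{Cov}_\pi(P',P'')+\tau^{-2}\,\mathbb E_\pi(P'-\mathbb E_\pi P')^3.$$
The variance term in (8) is $\mathcal O(m^{12})$ and can only lower the curvature. The last two terms of $\widehat H'''$ are $\mathcal O(m^{22})$. Also $|\widehat H-\min_tP_t|\le\tau\log(m+1)$. Thus $\widehat H$ obeys all the bounds listed for $P_t$, and rescaling gives (P1).

*Proof of (P2).* Fix a point, and call $t$ *active* if $P_t\le\min_lP_l+1$ there. We have $P_0\le R$, while (7) gives $P_t\ge Km$ whenever $\varrho_t\ge1$. Hence every active $t\ge1$ has $\varrho_t<1$.

Near the point, an active function therefore has the form
$$P_t=\phi_t+W_t,\qquad W_t=4Km^3\|\xi_t\|^2.$$
Here $\xi_0=0$. For $t\ge1$, the vector $\xi_t\in\mathbb R^{2q}$ contains the displacement of $y_t$ from the nearest point of $c_t+\mathbb Z^q$ in the block of $y_t$, and zero in the other block. In particular $\|\xi_t\|\le1/m$.

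First, active functions have well separated gradients. For active $t<t'$, (7) gives
$$2\le W_{t'}-W_t\le8Km^2\|\xi_{t'}-\xi_t\|.$$
In the variables $y=(y^0,y^1)$ we have $\nabla_yW_t=8Km^3\xi_t$ and $\|\nabla_y\phi_t\|\le R$. Consequently,
$$\|\nabla P_{t'}-\nabla P_t\|\ge2m-2R\ge m.\tag{9}$$

Second, let $t$ minimize $P_t$, and suppose the point is not in the exceptional set of (P2). We claim that some unit vector $v$ satisfies
$$v^\top\nabla^2P_t\,v\le-2^{1-j}.\tag{10}$$
If $t=m$, the point lies in $\sqrt m\,\Omega$. Hence $|o/\sqrt m-c|_{\mathbb T}>7m^{-2}$, and $\sigma_m$ provides $v$.

If $t<m$, then $|y_{t+1}-c_{t+1}|_{\mathbb T}>7m_{j-1}^{-2}$. Otherwise (6) would give $\varrho_{t+1}<1$ and
$$P_{t+1}\le\phi_{t+1}+196Km^3m_{j-1}^{-4}\le\phi_{t+1}+1<P_t,$$
contradicting minimality. Property (P2) for child $t+1$ now provides $v$ in the variables $(y_{t+1},z)$. Since $W_t$ does not depend on these variables, (10) follows.

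Third, we pass to the soft minimum. If every other active index has weight at most $m^{-5}$, then $1-\pi_t\le m^{-4}$, because inactive weights are at most $e^{-1/\tau}\le m^{-5}$. By (8) and (10),
$$v^\top\nabla^2\widehat H\,v\le-(1-m^{-4})2^{1-j}+\mathcal O(m^{-1})\le-2^{-j}.$$
Otherwise some active $t'\ne t$ has $\pi_{t'}>m^{-5}$. Since $\pi_t\ge1/(m+1)$, (9) shows that the variance in the direction of $\nabla P_{t'}-\nabla P_t$ is at least $\pi_t\pi_{t'}m^2\ge m^{-4}/2$. By (8), the curvature in that direction is at most $\mathcal O(m^3)-m^4/2\le-1$. This proves (P2).

*Proof of (P4).* Fix the algorithm's random seed, and append dummy queries so that it never halts. We run it against a modified oracle with stages $1,\dots,m$.

In stage $t$, the oracle answers using $\widehat H$ with $P_t,\dots,P_m$ replaced by the constant $Km$. The stage ends once it has answered a query with $(y_t,z)\in\Omega_t$. A stage that never begins or never ends is assigned infinite length.

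Children $1,\dots,t-1$ determine the history before stage $t$. Given these children, each answer in stage $t$ can be computed from one query to the independent instance $H_t$. By induction, the stage has length at least $Q_{j-1}$ with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $m/4$ stages are this long, except with probability $e^{-m/8}$. The stages then contain at least $Q_j$ queries in total.

By (P3) for child $t$ and the closedness of $\Omega_t$, the queries made in stages $1,\dots,t$ do not depend on $c_t$. Each has $\varrho_t\le2$ with probability at most $(4/m)^q$. Take a union bound over $t$ and over query indices below $Q_j$. By (6), the probability that any of these events occurs is at most
$$mQ_j(4/m)^{47}=\mathcal O(1/m).$$

Outside these two exceptional events, every query of index below $Q_j$ belongs to some stage $t$ and has $\varrho_l>2$ for all $l\ge t$. Its modified answer then equals the true answer, so the two runs agree on these queries. None of them lies in $\sqrt m\,\Omega$, because $\varrho_m>2$. For large $m_0$ the exceptional probability is below $1/2$, which proves (P4). $\square$

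**Proof of Theorem 2.** Take an instance $H$ of level $J$. It has $47(2J+1)$ variables, and we let it ignore any remaining coordinates. Let $C\ge1$ bound the constants in (P1), write $M=M_J$, and set
$$\mathcal L(w)=\frac{H(M^{-1/3}w)}{2C}.$$
Since $M\ge m_J^{22}$, we have $|\mathcal L|\le1/2$, and the first three derivatives are bounded by $1$. By (P2), outside $M^{1/3}\Omega$,
$$\lambda_{\min}(\nabla^2\mathcal L)\le-\frac{2^{-J-1}}{C}M^{-2/3}.$$

Choose the largest $m_0$ for which the right side is below $-\epsilon$. By (6), $M\asymp\epsilon^{-3/2}$ and
$$Q_J\asymp M^{2(1-(44/45)^J)}\asymp\epsilon^{-3+3(44/45)^J}.$$
Count the output as one additional query. By (P4), an algorithm making at most $Q_J-2$ queries outputs a point outside $M^{1/3}\Omega$ with probability at least $1/2$, taken over the instance and its own randomness. Some fixed instance therefore makes it fail with at least this probability. $\square$

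**Proof of Corollary 2.** Theorem 1 and Markov's inequality give $3-\gamma_d\ge a_d\ge\frac25\,2^{-d}$.

For $d\ge141$, apply Theorem 2 with $J=\lfloor(d-47)/94\rfloor\ge d/94-3/2$. This gives
$$3-\gamma_d\le3(44/45)^J\le4e^{-d/4200}.$$
For $d<141$ the right side exceeds $3$, and the inequality follows from $\gamma_d\ge0$. $\square$
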